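# WHEN CAN A SELECTOR BEAT THE VOTE? THE EXCHANGE LAW BETWEEN SELECTION GAIN, ROLLOUTS AND NEXT-TOKEN LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learned count rules and same-model verifiers often fail to improve on plurality voting. The rank law of selection explains the first failure by assuming rank calibration, and it does not cover the second. We ask when *training* forces the vote to be optimal. For a generator scored on correct demonstrations of $T$ binary tokens, we convert a selector's gain over the vote into a reduction of next-token loss, and we determine the exact worst-case rate. Let $T\to\infty$, with $k\to\infty$ votes and $k=o(T^2)$. If a label-free selector gains $\varepsilon$ in accuracy at a fixed shortlist depth, then one run of it and $\kappa T^2$ rollouts of the generator save

$$\psi_\kappa(\varepsilon)=\min_{0\le\gamma\le\pi/2}\Big\{\mathrm{kl}\Big(\tfrac{1+\varepsilon}{2}\,\Big\|\,\tfrac{1+\sin\gamma}{2}\Big)+\kappa\gamma^2\Big\}\;\ge\;\frac{\kappa\,\varepsilon^2}{1+2\kappa}$$

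nats per trace, up to $o(1)$. On some tasks, no model that accesses the problem only through rollouts saves more. Hence a generator whose loss cannot be lowered using a selector and order $T^2$ rollouts cannot be appreciably beaten by that selector, even if the selector re-prompts it or calls a verifier. With $o(T^2)$ rollouts the implication fails: a generator can be within $o(1)$ nats of every rollout-only model while its vote is almost always wrong and its runner-up almost always right. When the loss is placed on the final answer, the factor $T^2$ disappears.

## 1 INTRODUCTION

Sampling a reasoning model many times raises the chance that some sample is correct (Brown et al., 2024). Voting over the samples (Wang et al., 2023) stops improving once it has found the modal answer (Bay & Yearick, 2026). Anonymous (2027) describe the resulting gap by the rank $R^*$ of the truth in the model's answer distribution. A shortlist of the $L$ most frequent answers succeeds with limiting probability $\mathbb P[R^*\le L]$, and resolving it takes $\log_2L$ oracle bits.

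Their main empirical finding goes beyond their theory. None of their count rules beats plurality, and only one of 26 verifier conditions does. They prove that counting is optimal among count rules *if* the model is rank-calibrated, but they do not derive that condition from training. Their ceiling also covers only selectors that read a fixed sample set, which excludes a verifier prompt. *Why should a trained model be hard to out-select, and when does this stop being true?*

There is a natural candidate answer. A selector that beats the vote knows something the generator's probabilities omit, so the generator has not minimized its loss. The difficulty is that the selector's knowledge concerns the final answer, while the loss is charged one token at a time. To use that knowledge, a model must work out how each token changes the eventual answer, and this takes computation. We measure the computation in rollouts and determine how much loss each budget can recover.

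**Contributions.**

1. **An exchange law.** Suppose a test accepts demonstrations more often than it accepts model samples. We find the exact worst-case reduction in next-token loss attainable with $\kappa T^2$ rollouts, for every $\kappa>0$, as $T\to\infty$ (Theorem 2.1). An explicit model attains it. The converse covers all adaptive models that access the problem only through rollouts.
2. **Optimality of voting from optimality of loss.** The law gives the exact worst-case loss reduction implied by a selection gain, at every fixed shortlist depth (Theorem 2.2). A bound valid for all $T$ limits the gain of any selector that cannot be used to lower the loss (Corollary 3.2).
3. **A separation between training objectives.** For next-token loss the guarantee can fail completely with $o(T^2)$ rollouts (Corollary 4.1). For log loss on the final answer, three rollouts in expectation suffice (Proposition 6.1).

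**Scope.** Demonstrations are correct, tokens are binary, and loss is measured per trace. The converse results are query lower bounds. We make no claim that any deployed model satisfies the optimality hypotheses.

## 2 THE EXCHANGE LAW

**Setup.** A *trace* is a string in $\{0,1\}^T$; for a larger vocabulary, encode tokens in binary and let $T$ count bits. A *task* is a joint law of a problem $x$, a true answer $a^*$ and a demonstration $Y\in\{0,1\}^T$. The problem assigns an answer to every trace. A *generator* $Q$ gives next-token probabilities after every prefix. We write $\theta$ for its answer distribution on $x$, and $R^*$ for the rank of $a^*$ under $\theta$. Its loss, assumed finite, is $\ell(Q)=\mathbb E[-\ln Q_x(Y)]$.

**Assumption 1** (Correct demonstrations). The answer of $Y$ is $a^*$.

A *rollout* takes any prefix, possibly a whole trace, and completes it by sampling from $Q_x$. It returns the trace, its answer, and the generator's probabilities along it.

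A *next-token model* is a randomized online procedure. At step $t$ it has seen $Y_{<t}$. It may make rollouts, then it announces a distribution $Q'_t$ on $\{0,1\}$, and then it sees $Y_t$. Its *saving* is

$$\ell(Q)-\mathbb E\Big[-\sum_{t=1}^T\ln Q'_t(Y_t)\Big],$$

where the expectation includes its own randomness. As in teacher-forced training, the model is charged for the probabilities it announces. It is *rollout-only* if it learns about the problem only from rollouts and revealed tokens. Such a model may know the law of the task and compute without limit.

A *test* is a random set $E$ of answers, drawn without seeing $Y$ or $a^*$. It is an *$(\alpha,\beta)$-test* if $\mathbb P[a^*\in E]\ge\alpha$ and $\mathbb E[\theta(E)]\le\beta$. With $\mathrm{kl}$ the binary relative entropy in nats, define

$$\Psi_\kappa(\alpha,\beta)=\min_{\beta\le\rho\le\alpha}\Big\{\mathrm{kl}(\alpha\|\rho)+4\kappa\big(\arcsin\sqrt\rho-\arcsin\sqrt\beta\big)^2\Big\}.\tag{1}$$

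**Theorem 2.1** (Exchange law). *Fix $0<\beta<\alpha\le1$ and $\kappa>0$, and let $T\to\infty$. Under Assumption 1:*

*(i) For every task, generator and $(\alpha,\beta)$-test, there is a next-token model that draws the test once, makes at most $\kappa T^2$ rollouts, and saves at least $\Psi_\kappa(\alpha,\beta)-o(1)$. The procedure and the error term depend only on $\alpha,\beta,\kappa,T$.*

*(ii) There are tasks and generators with a fixed, known $(\alpha,\beta)$-test on which every rollout-only model making at most $\kappa T^2$ rollouts in expectation saves at most $\Psi_\kappa(\alpha,\beta)+o(1)$.*

The proofs are in Appendices B and C. To read (1), follow a demonstration and track the probability that a rollout from the current prefix passes the test. On average this probability must rise from $\beta$ to $\alpha$. If it rises in a few large steps, rollouts reveal them, and the model collects the full relative entropy. If the rise is spread over all $T$ tokens, each rollout is worth only order $T^{-2}$ nats. The worst task drifts slowly from $\beta$ to some $\rho$ and then jumps to $\alpha$. The two terms of (1) are the values of the jump and the drift.

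The optimal model reweights each token by a standardized estimate of its pass probability. The baseline used for standardizing moves from $\beta$ to $\rho$ at constant speed on the arcsine scale. This one schedule works for every task.

**From tests to selectors.** Let $C_L$ be the $L$ most frequent answers among $k$ samples, and let $S_L(k)=\mathbb P[a^*\in C_L]$. A *selector* of depth $L$ is any procedure that receives the samples and returns a set $K$ of at most $L$ answers, without seeing $Y$ or $a^*$. It may read the problem, re-prompt the generator, call other models or tools, and return unsampled answers. Its *gain* is

$$\mathbb P[a^*\in K]-S_L(k).$$

One *run* of a selector includes drawing the $k$ samples. A decoder that receives $B$ oracle bits is covered with $L=2^B$, by listing its outputs on all messages. Put $\psi_\kappa(\varepsilon)=\Psi_\kappa(\frac{1+\varepsilon}2,\frac12)$, which is the function in the abstract.

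**Theorem 2.2** (The loss implied by a selection gain). *Fix $L\ge1$, $\varepsilon\in(0,1]$ and $\kappa>0$. Let $T\to\infty$ and $k\to\infty$ with $k=o(T^2)$. Under Assumption 1:*

*(i) If a depth-$L$ selector has gain at least $\varepsilon$, then a next-token model using one run of it and at most $\kappa T^2$ further rollouts saves at least $\psi_\kappa(\varepsilon)-o(1)$.*

*(ii) There are tasks and generators on which a depth-$L$ count rule has gain $\varepsilon-o(1)$, while every rollout-only model with at most $\kappa T^2+k$ rollouts saves at most $\psi_\kappa(\varepsilon)+o(1)$.*

Appendix A shows that

$$\psi_\kappa(\varepsilon)\ge\frac{\varepsilon^2}{2}\cdot\frac{2\kappa}{1+2\kappa},\tag{2}$$

and that the ratio of the two sides tends to one as $\varepsilon\to0$. A small gain is therefore worth $\varepsilon^2/2$ nats in the worst case, and $M$ rollouts recover the fraction $2M/(2M+T^2)$ of it.

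## 3 A LOSS PLATEAU MAKES THE VOTE HARD TO BEAT

The same order of growth holds at every length, with a weaker constant. Write $\sigma=\sqrt{L/k}$, which bounds the sampling error of the vote.

**Proposition 3.1** (Finite length). *Under Assumption 1, let a depth-$L$ selector have gain $\varepsilon\ge\sigma$. For every integer $n\ge1$, a next-token model using one run of it and $n(T+1)$ further rollouts saves at least*

$$\frac{(\varepsilon-\sigma)^2}{8}\cdot\frac{n}{n+T}.$$

Rearranging gives the guarantee for trained generators.

**Corollary 3.2** (Voting is nearly optimal at a plateau). *Under Assumption 1, let $\mathcal S$ be any class of selectors. Suppose that no next-token model using one run of a member of $\mathcal S$ and $n(T+1)$ further rollouts saves more than $\Delta$. Then, for every $L$, every depth-$L$ member of $\mathcal S$ satisfies*

$$\mathbb P[a^*\in K]\le S_L(k)+\sqrt{L/k}+\sqrt{8\Delta\,(1+T/n)}.$$

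When $\mathcal S$ consists of all count rules, this bounds the distance between the Bayes list ceiling and the count-ranked frontier. Anonymous (2027, Corollary 2.4) obtain equality of the two by assuming rank calibration. Here approximate equality follows from a condition on the training loss. When $\mathcal S$ contains self-verification, tournaments or debate, the corollary bounds those as well.

In the regime of Theorem 2.2, inequality (2) sharpens the bound on the gain to $\sqrt{(2+1/\kappa)\Delta}+o(1)$. By part (ii), the constant $2+1/\kappa$ cannot be improved.

## 4 WITH FEWER ROLLOUTS THE LOSS CAN MISS THE WHOLE GAP

One might hope that a much shorter plateau would be enough. It is not.

**Corollary 4.1** (A nearly optimal generator that votes wrongly). *Let $T\to\infty$, $k\to\infty$ and $M=o(T^2)$. There are two-answer tasks satisfying Assumption 1, and generators, such that:*

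- *every rollout-only model with at most $M$ rollouts saves at most $o(1)$ nats per trace;*
- *plurality is correct with probability $o(1)$;*
- *the runner-up is correct with probability $1-o(1)$.*

On these tasks the rank law assigns a price of one oracle bit, yet a count rule recovers the truth with no external information. Every model knows which answer is right. It cannot afford to find out which tokens lead there, so the knowledge does not lower its loss.

## 5 THE PRICE IN BITS AS TRAINING LOSS

A selector that recovers the truth from deep in the ranking implies a correspondingly large saving.

**Proposition 5.1** (Rank and loss). *Under Assumption 1, suppose a depth-one selector always returns $a^*$. For every integer $n\ge1$, a next-token model using one run of it and $n(T+1)$ further rollouts saves at least*

$$\mathbb E\big[-\ln(1/R^*+T/n)\big]-1.$$

As $n\to\infty$ this tends to $\mathbb E[\ln R^*]-1$. A selector that removes the whole oracle price therefore shows that the generator's loss is reducible by at least that price, up to one nat.

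The exchange law also gives the worst-case cost of collecting a large saving. For a test that always accepts the truth, Appendix A shows that

$$-\ln\Big(\beta+\frac1{4\kappa}\Big)\le\Psi_\kappa(1,\beta)\le\min\Big\{\ln\frac1\beta,\;1+\ln(1+4\kappa)\Big\}.\tag{3}$$

Compare best-of-$N$ sampling on a problem with $\theta(E)=\beta$. It raises the log probability of each accepted trace by $\ln\frac{1-(1-\beta)^N}{\beta}$. For $N=4\kappa\ge1$, this quantity and $\Psi_\kappa(1,\beta)$ are both within two nats of $\ln\min\{N,1/\beta\}$. In the worst case, a next-token model thus needs order $NT^2$ rollouts to announce the likelihood that a sampler reaches with $N$.

## 6 OUTCOME TRAINING REMOVES THE FACTOR

Define the *outcome loss* of any sampler by $\ell_{\rm out}=\mathbb E[-\ln\theta(a^*)]$. This objective does not require token probabilities to be announced.

**Proposition 6.1** (Outcome loss). *Let a generator have finite outcome loss, and let a depth-$L$ selector have gain $\varepsilon\ge\sigma$. A sampler using one run of the selector and at most three further rollouts in expectation lowers $\ell_{\rm out}$ by at least $(\varepsilon-\sigma)^2/4$.*

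*Consequently, let $Q_0,Q_1,\dots$ be generators and $\mathcal S_0,\mathcal S_1,\dots$ classes of depth-$L$ selectors. Suppose $Q_{j+1}$ has outcome loss no larger than that of any sampler so built from $Q_j$ and a member of $\mathcal S_j$. If $\varepsilon_j$ is the supremum of the gains in $\mathcal S_j$ over the vote of $Q_j$, then*

$$\sum_{j\ge0}(\varepsilon_j-\sigma)_+^2\le4\,\ell_{\rm out}(Q_0).$$

The hypothesis holds when each $Q_{j+1}$ minimizes outcome loss within a compute budget large enough to include those samplers. No plateau is assumed. Gains above $\sigma+\epsilon$ can then occur at no more than $4\ell_{\rm out}(Q_0)/\epsilon^2$ of the scales, whatever the trace length.

## 7 RELATED WORK

**Selection and verification.** The rank frontier, the price in bits and the rank-calibration condition are due to Anonymous (2027), extending Bay & Yearick (2026). Song et al. (2025) measure the generation–verification gap, and Agrawal et al. (2026) study how strong a verifier must be to beat voting. Huang et al. (2025) analyze self-improvement as sharpening a model toward its own preferred outputs.

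**Calibration from loss minimization.** The principle that a distinguisher yields a better predictor is well established. Our reduction from selectors to tests is an outcome-indistinguishability argument in the style of Gopalan et al. (2023). The summation over scales in Proposition 6.1 follows Błasiok et al. (2024). For sequence models, Alvarez-Melis et al. (2022) turn next-token distinguishers into loss reductions, and Cao & Vempala (2025) treat longer windows with bounds on model size.

The closest work is Nakkiran et al. (2025). They derive answer-level calibration from local loss optimality when the model can easily predict its own answer distribution from a prefix. Theorem 2.1 determines the cost when those predictions must come from rollouts. Other limits of next-token prediction are studied by Lin et al. (2021) and Bachmann & Nagarajan (2024).

**Classical machinery.** The two ends of the trade-off are known. The hybrid argument (Yao, 1982; Fefferman et al., 2013) corresponds to a saving of order $\varepsilon^2/T$ from order $T$ rollouts. Betting with exact conditional probabilities (Ville, 1939) collects the full relative entropy. Estimating such probabilities by sampling appears in compression (Goldberg & Sipser, 1991), and reweighting tokens by estimated values is standard in guided decoding (Yang & Klein, 2021; Mudgal et al., 2024). To our knowledge, the formula (1), the schedule attaining it and the matching lower bound are new.

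## 8 DISCUSSION

**What to measure.** The model in Proposition 3.1 needs no retraining. Given a selector that beats the vote, one can run this model on held-out demonstrations and record the saving as the number of rollouts grows. The curve would show how far a real task is from the worst case.

**Limitations.** Corollary 3.2 is informative only when the recoverable loss is a small fraction of a nat per trace. That is a strong condition for long traces, and we have not tested it. The hard tasks are synthetic, and a model with direct access to a problem's structure may need far fewer rollouts. The factor $T^2$ concerns what next-token loss rewards. It is not a lower bound on producing correct answers, since a system can simply call the selector.

## 9 CONCLUSION

With correct demonstrations, a selector that beats the vote by more than its sampling error exposes reducible training loss, and (1) gives the exact worst-case amount in the long-trace limit. Next-token optimality therefore protects the vote if it holds against models with order $T^2$ rollouts, and in the rollout model no smaller order suffices. For outcome loss a constant number is enough.

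## REPRODUCIBILITY STATEMENT

The paper reports no experiments. The appendices prove all results, using only elementary probability and standard properties of relative entropy.

## A PROPERTIES OF THE EXCHANGE FUNCTION

Write $s(p)=\arcsin\sqrt p$, and let $0<\beta<\alpha\le1$.

**The minimizer.** With $\rho=\sin^2s$, the objective in (1) has derivative

$$-\frac{2(\alpha-\sin^2s)}{\sin s\cos s}+8\kappa\,(s-s(\beta)).$$

This is negative at $s(\beta)$ and positive as $s\uparrow s(\alpha)$. So a minimizer $\rho$ lies in $(\beta,\alpha)$, and with $\varphi=s(\rho)-s(\beta)$ it satisfies

$$\eta:=\frac{\alpha-\rho}{\sqrt{\rho(1-\rho)}}=4\kappa\varphi.\tag{4}$$

**Continuity.** Extending the range in (1) to $[0,1]$ does not change the minimum, because both terms increase as $\rho$ moves away from $[\beta,\alpha]$. A minimum of a jointly lower semicontinuous function over a fixed compact set is lower semicontinuous. Also, $\Psi$ is an infimum over $\rho\in(0,1)$ of continuous functions, so it is upper semicontinuous. Hence it is continuous in $(\alpha,\beta,\kappa)$.

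**Proof of (2).** Substituting $\rho=(1+\sin\gamma)/2$ gives the formula for $\psi_\kappa$ in the abstract. By Pinsker's inequality and $\sin\gamma\le\gamma$, its objective is at least $\frac12(\varepsilon-\gamma)_+^2+\kappa\gamma^2$. This expression has minimum $\kappa\varepsilon^2/(1+2\kappa)$, at $\gamma=\varepsilon/(1+2\kappa)$. At that $\gamma$, Taylor expansion shows that the original objective equals $\kappa\varepsilon^2/(1+2\kappa)+o(\varepsilon^2)$.

**Proof of (3).** For $\varphi\ge0$, Cauchy–Schwarz gives

$$\sin^2(s(\beta)+\varphi)\le(\sqrt\beta+\varphi)^2\le\Big(\beta+\frac1{4\kappa}\Big)(1+4\kappa\varphi^2).$$

The lower bound follows from $\ln(1+z)\le z$. For the upper bound, $\rho=\beta$ gives $\ln(1/\beta)$, which settles the case $\beta\ge1/(1+4\kappa)$. Otherwise take $\rho=1/(1+4\kappa)$. Then $4\kappa\varphi^2\le4\kappa\tan^2s(\rho)=1$. □

## B PROOF OF THEOREM 2.1(i)

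### B.1 The model

Fix an integer $n\ge1$ and positive functions $F_1,\dots,F_T$ on $[0,1]$. The model first draws the test $E$. At step $t$, with prefix $u$, it holds a pool of $n$ rollouts through each of $u0$ and $u1$. Let $\hat V_z$ be the fraction of the pool through $uz$ whose answer lies in $E$, and let $q_z=Q_x(z\mid u)$. The model announces

$$Q'_t(z)=\frac{q_zF_t(\hat V_z)}{q_0F_t(\hat V_0)+q_1F_t(\hat V_1)}.\tag{5}$$

After seeing $Y_t$ with $t<T$, it keeps the $n$ rollouts through $uY_t$ and sorts them by their next token. It then fills both new pools to size $n$, which takes exactly $n$ fresh rollouts. The total is $2n+n(T-1)=n(T+1)$.

Condition on $x$, $E$ and $Y=y$, and let $V_z$ be the probability that a rollout from $uz$ passes the test. At every step the two pools are independent i.i.d. samples from their conditional laws. This follows by induction: given the next tokens of the retained rollouts, their continuations are independent with the required laws, as are the fresh rollouts. So $n\hat V_0$ and $n\hat V_1$ are independent binomials with parameters $(n,V_0)$ and $(n,V_1)$. Dependence between steps does not matter, because the loss is a sum over steps.

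Let $v_t$ be the pass probability from the prefix $y_{\le t}$. At step $t$ we have $v_{t-1}=q_0V_0+q_1V_1$ and $v_t=V_{y_t}$. Also $v_0=\theta(E)$, and $v_T=\mathbf 1\{a^*\in E\}$ by Assumption 1.

### B.2 The weight

Assume first that $\alpha<1$, and take $\rho,\varphi,\eta$ from (4). For $s\in[s(\beta),s(\rho)]$ and $v\in[0,1]$, set

$$W(s,v)=1+\eta\,\frac{v-\sin^2s}{\sin s\cos s}=v(1+\eta\cot s)+(1-v)(1-\eta\tan s).$$

This function is affine and increasing in $v$, and decreasing in $s$. It satisfies

$$W(s(\beta),\beta)=1,\qquad W(s(\rho),1)=\frac\alpha\rho,\qquad W(s(\rho),0)=\frac{1-\alpha}{1-\rho}>0.\tag{6}$$

In particular $W$ is positive and smooth on its compact domain. Define $U=\ln W$ and $J=v(1-v)(\partial_vU)^2$.

**Lemma B.1.** *Everywhere on the domain, $-\varphi\,\partial_sU\ge4\kappa\varphi^2+J/(4\kappa)$.*

*Proof.* Put $A_1=v/\sin^2s$ and $A_0=(1-v)/\cos^2s$. Then $\partial_sW=-\eta(A_0+A_1)$ and $J=\eta^2A_0A_1/W^2$. By (4), $4\kappa\varphi^2=\eta^2/(4\kappa)=\eta\varphi$. The difference between the two sides is therefore

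$$\eta\varphi\Big(\frac{A_0+A_1}{W}-1-\frac{A_0A_1}{W^2}\Big)=\eta\varphi\,\frac{(A_1-W)(W-A_0)}{W^2}.$$

Direct substitution gives

$$A_1-W=\frac{v-\sin^2s}{\sin^2s}\,W(s,0),\qquad W-A_0=\frac{v-\sin^2s}{\cos^2s}\,W(s,1),$$

so the product is nonnegative. □

We use the model (5) with

$$n=\Big\lfloor\frac{\kappa T^2}{T+1}\Big\rfloor,\qquad \delta=T^{-1/2},\qquad s_t=s(\beta)+\frac{\varphi t}{T},\qquad F_t(v)=W(s_t,v)+\delta v(1-v).$$

The small concave term will pay for steps at which $V_0$ and $V_1$ are far apart. Below, $T$ is large and all constants depend only on $\alpha,\beta,\kappa$. Note that $1/n=1/(\kappa T)+O(T^{-2})$, and that all $F_t$ take values in a fixed compact subset of $(0,\infty)$.

### B.3 One step

Let $\omega$ be the slope of $W(s_t,\cdot)$. The errors

$$e_z=F_t(\hat V_z)-F_t(V_z)=(\hat V_z-V_z)\big(\omega+\delta(1-\hat V_z-V_z)\big)$$

are independent for $z=0,1$. Binomial moments give

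$$\mathbb Ee_z=O(T^{-3/2}),\qquad \mathbb Ee_z^2=\frac{\omega^2V_z(1-V_z)}n+O(T^{-3/2}),\qquad \mathbb E|e_z|^3=O(T^{-3/2}).$$

Write $\bar F=q_0F_t(V_0)+q_1F_t(V_1)$. Expanding the logarithm to second order and using $F_t=W(s_t,\cdot)+O(\delta)$, we obtain

$$\mathbb E\ln F_t(\hat V_{y_t})=\ln F_t(v_t)-\frac{J(s_t,v_t)}{2n}+O(T^{-3/2}),\tag{7}$$

$$\mathbb E\ln\sum_zq_zF_t(\hat V_z)=\ln\bar F-\frac{\omega^2}{2n\bar F^2}\sum_zq_z^2V_z(1-V_z)+O(T^{-3/2}).\tag{8}$$

Put $v=v_{t-1}$ and $d=q_0q_1|V_1-V_0|$, so that $q_z|V_z-v|=d$ for both $z$. The map $v\mapsto v(1-v)$ is 1-Lipschitz, and $q_0^2+q_1^2\ge\frac12$. Hence

$$\sum_zq_z^2V_z(1-V_z)\ge\tfrac12v(1-v)-d.$$

Also,

$$\bar F=F_t(v)-\delta q_0q_1(V_1-V_0)^2\le F_t(v)-\delta d^2,$$

and $\bar F=W(s_t,v)+O(\delta)$. So for constants $c_1,c_2>0$, the right side of (8) is at most

$$\ln F_t(v)-\frac{J(s_t,v)}{4n}+\Big(\frac{c_1d}{n}-c_2\delta d^2\Big)+O(T^{-3/2}).$$

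The bracket is at most $c_1^2/(4c_2\delta n^2)=O(T^{-3/2})$.

Write $J_t=J(s_t,v_t)$. By smoothness, $J(s_t,v)=J_{t-1}+O(1/T)$. By Lemma B.1,

$$\ln F_{t-1}(v)-\ln F_t(v)=-\frac\varphi T\,\partial_sU(s_{t-1},v)+O(T^{-3/2})\ge\frac{4\kappa\varphi^2}{T}+\frac{J_{t-1}}{4n}-O(T^{-3/2}).$$

Define $\Phi_t=\ln F_t(v_t)-J_t/(2n)$ for $0\le t\le T$. Subtracting (8) from (7) and inserting these bounds gives

$$\mathbb E\ln\frac{Q'_t(y_t)}{q_{y_t}}\ge\Phi_t-\Phi_{t-1}+\frac{4\kappa\varphi^2}T-O(T^{-3/2}).\tag{9}$$

### B.4 Summing the steps

Summing (9) shows that the saving, conditional on $x,E,y$, is at least

$$U\big(s(\rho),\mathbf 1\{a^*\in E\}\big)-U\big(s(\beta),\theta(E)\big)+4\kappa\varphi^2-O(T^{-1/2}).$$

Now average over $x,E,y$. By (6) and $\mathbb P[a^*\in E]\ge\alpha$, the first term has mean at least $\mathrm{kl}(\alpha\|\rho)$. By Jensen's inequality, $\mathbb E\,U(s(\beta),\theta(E))\le\ln W(s(\beta),\beta)=0$. The saving is therefore at least $\Psi_\kappa(\alpha,\beta)-O(T^{-1/2})$.

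If $\alpha=1$, the test is also an $(\alpha',\beta)$-test for every $\alpha'<1$. Let $\alpha'\uparrow1$ sufficiently slowly with $T$, and use the continuity of $\Psi$. □

## C PROOF OF THEOREM 2.1(ii)

### C.1 The hard task

Fix $0<b_0<\rho<1$ and $\alpha\in(0,1]$. Let $b\in[b_0,\rho]$, possibly depending on $T$, and set

$$\varphi=s(\rho)-s(b),\qquad\tau=T^{1/4},\qquad m=\lceil\log_2T\rceil,\qquad T_0=T-m.$$

A trace consists of a *stem* of $T_0$ tokens and a *suffix* of $m$ tokens. The generator emits fair bits.

**The problem.** Each prefix $u$ of length less than $T_0$ has an independent uniform *favoured token* $g_u$. For a stem $w$, let $D(w)$ be the number of its steps that take the favoured token, minus the number that do not. Its *angle* is

$$\vartheta(w)=s(b)+\varphi\cdot\operatorname{clip}_{[0,1]}\big(\tau D(w)/T_0\big).$$

Given $g$, all traces receive independent answers in $\{0,1\}$, and a trace with stem $w$ receives 1 with probability $\sin^2\vartheta(w)$. There are two exceptions per stem: the suffix $0^m$ has answer 0, and the suffix $1^m$ has answer 1.

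**The demonstration.** At each stem step, using a fresh coin, it takes the favoured token with probability $(1+1/\tau)/2$. The truth $a^*$ is an independent Bernoulli$(\alpha)$ variable. The suffix is uniform among those that give answer $a^*$ after the chosen stem. Thus Assumption 1 holds.

**Lemma C.1.** *On this task $\mathbb E(\theta(1)-b)^2=O(T^{-1/2})$. Every rollout-only model making at most $M$ rollouts in expectation saves at most*

$$\mathrm{kl}(\alpha\|\rho)+\big(1+O(T^{-1/4})\big)\frac{4\varphi^2M}{T^2}+O(T^{-1/4}).$$

*The constants depend only on $b_0,\rho,\alpha$.*

For the first claim, fix $g$. For a uniform stem, $D$ is a sum of $T_0$ fair signs, so $\tau D/T_0$ has mean zero and variance $O(T^{-1/2})$. Hence $\theta(1)$ has conditional mean $b+O(T^{-1/4})$ and conditional variance at most $2^{-T}$.

For the second claim, include the randomness of the rollouts in the model's coins. A rollout is then a query to one entry of the table of answers. We may assume that no entry is queried twice. The saving is $\sum_t\mathbb E\ln(2Q'_t(Y_t))$, and we bound its stem and suffix parts separately.

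### C.2 The stem

Fix $t\le T_0$ and put $u=Y_{<t}$. Let $\mathcal C$ consist of $u$, the model's coins, and all favoured tokens except $g_u$. Let $Z$ be the queries and replies made before the $t$-th announcement. Let $N_t$ count those queries that extend $u$.

The probability of reaching $u$ depends only on the favoured tokens at proper prefixes of $u$. So $g_u$ is uniform given $\mathcal C$. Write $\mathbb P[g_u=1\mid\mathcal C,Z]=(1+\mu)/2$. Then $\mathbb P[Y_t=1\mid\mathcal C,Z]=(1+\mu/\tau)/2$.

The function

$$\chi(z)=\mathrm{kl}\Big(\tfrac{1+z}2\,\Big\|\,\tfrac12\Big)=\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}$$

satisfies $\chi(\mu/\tau)\le\chi(\mu)/\tau^2$. The announcement is determined by $(\mathcal C,Z)$, and no announcement scores better than the conditional law of $Y_t$. Therefore

$$\mathbb E\ln(2Q'_t(Y_t))\le\mathbb E\chi(\mu/\tau)\le\tau^{-2}\,\mathbb E\chi(\mu)=\tau^{-2}I(g_u;Z\mid\mathcal C).\tag{10}$$

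Given $\mathcal C$, each stem has two possible angles, one for each value of $g_u$. They coincide unless the stem extends $u$. Changing $g_u$ changes $D$ by at most 2, so each angle is within $h=\tau\varphi/T_0$ of the midpoint of the two.

Consider the reference law of $Z$ obtained by running the model along $u$ and answering its queries with the midpoint angles. This law does not depend on $g_u$. The mutual information in (10) is therefore at most the expected relative entropy of the law of $Z$ given $(\mathcal C,g_u)$ with respect to the reference law.

Given $(\mathcal C,g_u)$, distinct entries of the table are independent. By the chain rule, this relative entropy is the expected sum of the divergences of the individual replies, even when queries are adaptive. Queries that do not extend $u$, and queries to the exceptional suffixes, contribute zero.

The family Bernoulli$(\sin^2s)$ has Fisher information 4. On the compact interval $[s(b_0),s(\rho)]\subset(0,\pi/2)$, Taylor's theorem thus bounds each remaining divergence by $2h^2(1+O(h))$. Hence

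$$I(g_u;Z\mid\mathcal C)\le2h^2(1+O(h))\,\mathbb EN_t.\tag{11}$$

It remains to count how often a query can be reused. Let $M_t$ be the number of queries made at step $t$. Even given all favoured tokens, the whole table and the past, a query extending $Y_{<t}$ also extends $Y_{\le t}$ with probability at most $p=(1+1/\tau)/2$. So $N_1=M_1$ and $\mathbb EN_{t+1}\le p\,\mathbb EN_t+\mathbb EM_{t+1}$. Summing gives

$$\sum_{t\le T_0}\mathbb EN_t\le\frac M{1-p}=\frac{2M}{1-1/\tau}.$$

With (10) and (11), the saving on the stem is at most

$$\frac{2h^2(1+O(h))}{\tau^2}\cdot\frac{2M}{1-1/\tau}=\big(1+O(T^{-1/4})\big)\frac{4\varphi^2M}{T^2}.$$

### C.3 The suffix

Condition on the favoured tokens, the table, the demonstration's stem and the model's coins. The last $m$ announcements then define a probability distribution on suffixes. Their saving is at most the relative entropy of the true suffix law with respect to the uniform law. This equals $\mathrm{kl}(\alpha\|r)$, where $r$ is the fraction of suffixes of this stem with answer 1.

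Along the demonstration, $\tau D/T_0$ has mean 1 and variance $O(T^{-1/2})$. Given $g$ and the stem $w$, the fraction $r$ has mean $\sin^2\vartheta(w)+O(2^{-m})$ and variance at most $2^{-m}$. Hence $\mathbb E(r-\rho)^2=O(T^{-1/2})$.

On a fixed small neighbourhood of $\rho$, the map $r\mapsto\mathrm{kl}(\alpha\|r)$ is Lipschitz. By Chebyshev's inequality, $r$ leaves that neighbourhood with probability $O(T^{-1/2})$. The exceptional suffixes ensure that $2^{-m}\le r\le1-2^{-m}$, so $\mathrm{kl}(\alpha\|r)\le m\ln2$ always. It follows that

$$\mathbb E\,\mathrm{kl}(\alpha\|r)\le\mathrm{kl}(\alpha\|\rho)+O(T^{-1/4}).$$

This proves Lemma C.1. □

### C.4 Theorem 2.1(ii) and Corollary 4.1

For the theorem, let $\rho$ be a minimizer in (1). Take $b_0=\beta/2$, $b=\beta-T^{-1/8}$ and $E=\{1\}$. Then $\mathbb P[a^*\in E]=\alpha$, and $\mathbb E\theta(E)=b+O(T^{-1/4})\le\beta$ for large $T$. Lemma C.1 with $M=\kappa T^2$ bounds the saving by $\Psi_\kappa(\alpha,\beta)+o(1)$. □

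For the corollary, take $\alpha=1$ and $b=b_0=1/4$. The truth is always 1, and $\theta(1)\to1/4$ in probability. So with probability $1-o(1)$ the truth is the runner-up among the $k$ samples. For each fixed $\rho\in(1/4,1)$, Lemma C.1 bounds the saving by $\ln(1/\rho)+o(1)$. Let $\rho\uparrow1$ sufficiently slowly. □

## D PROOFS FOR SELECTION

### D.1 A selector gives a test

**Lemma D.1.** *One run of a depth-$L$ selector with gain at least $\varepsilon$ yields a $\big(\frac{1+\varepsilon}2,\frac{1+\sigma}2\big)$-test, where $\sigma=\sqrt{L/k}$.*

*Proof.* Toss a fair coin. Let $E=K$ on heads, and let $E$ be the complement of $C_L$ on tails. Then $\mathbb P[a^*\in E]\ge(1+\varepsilon)/2$, and

$$\mathbb E\theta(E)=\tfrac12+\tfrac12\,\mathbb E[\theta(K)-\theta(C_L)].$$

Fix the problem. Let $H$ be a set of at most $L$ answers with the largest $\theta$-mass, and let $\hat\theta$ be the empirical law of the $k$ samples. Then $\theta(K)\le\theta(H)=\mathbb E\hat\theta(H)\le\mathbb E\hat\theta(C_L)$. Therefore

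$$\mathbb E[\theta(K)-\theta(C_L)]\le\mathbb E\big[(\hat\theta-\theta)(C_L)\big]\le\sqrt L\;\mathbb E\|\hat\theta-\theta\|_2\le\sqrt{L/k}.\qquad\square$$

### D.2 Theorem 2.2

For (i), put $\alpha=(1+\varepsilon)/2$. For every fixed $\beta\in(\frac12,\alpha)$, Lemma D.1 gives an $(\alpha,\beta)$-test once $k$ is large. Apply Theorem 2.1(i), and let $\beta\downarrow\frac12$ using continuity.

For (ii), use the task of Appendix C with the same $\alpha$. Let $\rho$ be a minimizer for $\psi_\kappa(\varepsilon)$, and take $b=\frac12-\zeta$ with $\zeta=\max\{T^{-1/8},k^{-1/4}\}$. Attach an independent uniform label from $\{1,\dots,L\}$ to the answer of each trace, and let the truth be the labelled answer of $Y$. The labels are independent of everything else. We may treat them as part of the model's coins, so Lemma C.1 still applies. With $M=\kappa T^2+k$ it bounds the saving by $\psi_\kappa(\varepsilon)+o(1)$.

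There are now $2L$ answers. Up to errors of order $T^{-1/4}+k^{-1/2}=o(\zeta)$ in probability, the $L$ answers of type 0 have empirical frequency $(1-b)/L$ and the $L$ answers of type 1 have frequency $b/L$. So with probability $1-o(1)$, type 0 fills count ranks $1,\dots,L$ and type 1 fills ranks $L+1,\dots,2L$. The rule that returns the latter ranks has gain $\alpha-(1-\alpha)-o(1)=\varepsilon-o(1)$. □

### D.3 Propositions 3.1 and 5.1

Use the model (5) with the same positive affine function $F$ at every step. By Jensen's inequality, the expected logarithm of the denominator in (5) is at most $\ln F(v_{t-1})$. Suppose that $\mathbb E\ln F(\hat V_z)\ge\ln F(V_z)-\xi$ always holds. Then the steps telescope, and the saving is at least

$$\mathbb E\ln F(\mathbf 1\{a^*\in E\})-\mathbb E\ln F(\theta(E))-T\xi.\tag{12}$$

**Proposition 3.1.** Take the test of Lemma D.1 and $F(v)=1+\lambda(2v-1)$, with $0\le\lambda\le\frac12$. Then $F\ge\frac12$ and $\operatorname{Var}F(\hat V_z)\le\lambda^2/n$, so Taylor's theorem permits $\xi=2\lambda^2/n$. Since $z-z^2\le\ln(1+z)\le z$ for $|z|\le\frac12$,

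$$\mathbb E\ln F(\mathbf 1\{a^*\in E\})-\mathbb E\ln F(\theta(E))\ge\lambda(\varepsilon-\sigma)-\lambda^2.\tag{13}$$

Thus (12) is at least $\lambda(\varepsilon-\sigma)-2\lambda^2(1+T/n)$. Choosing $\lambda=(\varepsilon-\sigma)/(4(1+T/n))$ gives the claim. □

**Proposition 5.1.** Take $E=K=\{a^*\}$ and $F(v)=v+T/n$. With $f=F(V_z)$ and $\hat f=F(\hat V_z)$,

$$\mathbb E\frac f{\hat f}=1+\mathbb E\frac{(\hat f-f)^2}{f\hat f}\le1+\frac{V_z/n}{f\,T/n}\le1+\frac1T.$$

Jensen's inequality therefore permits $\xi=1/T$. Now apply (12), using $F(1)\ge1$ and $\theta(a^*)\le1/R^*$. □

### D.4 Proposition 6.1

Draw the test of Lemma D.1, and take $F(v)=1+\lambda(2v-1)$ with $\lambda=(\varepsilon-\sigma)/2\le\frac12$. Sample traces until one is accepted, accepting a trace with answer $a$ with probability $F(\mathbf 1\{a\in E\})/(1+\lambda)$. This probability is at least $1/3$, so at most three rollouts are needed in expectation.

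Given $E$, the output law is $\theta(a)F(\mathbf 1\{a\in E\})/F(\theta(E))$. By Jensen's inequality, averaging this law over $E$ can only lower the outcome loss. The reduction is therefore at least the left side of (13), which is at least $(\varepsilon-\sigma)^2/4$.

For the second statement, taking the supremum over $\mathcal S_j$ gives

$$\ell_{\rm out}(Q_j)-\ell_{\rm out}(Q_{j+1})\ge\tfrac14(\varepsilon_j-\sigma)_+^2,$$

where a selector with gain below $\sigma$ is assigned the sampler with $\lambda=0$, namely $Q_j$ itself. Sum over $j$ and use $\ell_{\rm out}\ge0$. □
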